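\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered,vlined]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\E}{\mathbb{E}}

\title{The forecast-free bike repositioning problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Vehicles that reposition bikes on a fixed schedule are usually loaded and unloaded according to a forecast of the demand. We ask how much spare capacity can replace the forecast: we want a policy that knows nothing about future requests and yet never loses more of them than an optimal plan with a perfect forecast and the original capacities. For one station, doubling the stands is sufficient and, in the worst case, necessary. For $n$ stations and vehicles of comparable capacities, the worst-case factor is $\Theta(\log n)$, however long the time horizon is. The policy is deterministic and runs in polynomial time. If the routes are not announced in advance, a factor linear in $n$ can be necessary.
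\end{abstract}

\section{Introduction}

A station-based Bike Sharing System (BSS) loses a request whenever a user finds no bike to rent or no stand for a return. To limit these losses, vehicles carry bikes among the stations during the day. The right number of bikes to load or unload at a stop depends on requests that have not arrived yet, and repositioning models therefore take a forecast as input.

Angelelli, Mor and Speranza \cite{AMS} isolated this loading decision. In their problem, capacitated vehicles visit one station at given epochs and the net flow of bikes is known over the whole horizon. They minimize the lost demand in linear time, and they identify the part of the loss that no increase in vehicle capacity or load can recover.

An operator can also protect the service by installing more stands and using larger vehicles. This suggests comparing the two resources. \emph{By how much must the capacities grow, so that an operator with no forecast never loses more requests than an operator with a perfect one?}

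The question becomes difficult when a vehicle carries its load from one station to the next. An informed operator can prepare for an imbalance through a long chain of visits. When the uninformed operator observes the imbalance, those visits are over, and the rest of the schedule may look entirely different.

\paragraph{Contribution.} For the problem of \cite{AMS} with a station of capacity $C$, we show that $2C$ stands replace the forecast, with unchanged vehicles, and that $2C-1$ stands may not.

Our main result concerns any number of stations and vehicles. Let $w$ be the number of visits, and let $\kappa$ be the total capacity of all stations and vehicles divided by the smallest one. Multiplying the capacities by
\[
O\bigl(\log\min\{w+1,\kappa\}\bigr)
\]
replaces the forecast. The guarantee holds for every sequence of requests, with no multiplicative or additive error in the loss. Since $\kappa$ does not depend on the schedule, one enlargement serves all horizons. The bound is tight in both $w$ and $\kappa$, already for one vehicle and equal capacities. Finally, knowledge of the schedule is essential. If the next stop is not announced, a vehicle serving $n$ stations may need $n-1$ times its capacity, whatever the number of stands.

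\paragraph{Literature Review.} Uncertain demand in a BSS is usually described by a probability distribution. Raviv and Kolka \cite{RK} optimize the initial stock of a station in this way, and Freund, Henderson and Shmoys \cite{FHS} optimize the allocation of stands. We know of no earlier work on the capacity that replaces a forecast in a BSS.

Comparing an online algorithm with an optimum that has fewer resources goes back to Sleator and Tarjan \cite{ST}. The results closest to ours concern packet routing and storage, and are collected in Table \ref{tab:lit}. When links appear unpredictably, local balancing keeps the backlog bounded \cite{ABBS} and achieves nearly optimal throughput with sufficiently enlarged buffers \cite{ABS}. Our bound for unannounced routes is in the spirit of the lower bound in \cite{ABBS}. Polylogarithmic competitive ratios are known for packet routing in grids \cite{EM} and for energy storage networks \cite{KLQS}.

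Our main tool is a form of oblivious routing. R\"acke \cite{R} obtained logarithmic congestion in undirected graphs by combining duality with the random partitions of \cite{CKR,FRT}. The same bound has recently been obtained with a single electrical routing \cite{GHRS}. For a single source in an Eulerian digraph with $N$ nodes, Ene et al.\ \cite{EMPS} obtained $O(\log^3N/\log\log N)$. We use R\"acke's duality argument, these partitions, and the idea in \cite{EMPS} of averaging cuts along cycles. Two further properties are needed here. First, a request may only be routed through the part of the time-expanded network that lies in its future. Second, the congestion must stay bounded as that network grows with the horizon. Tree embeddings of graphs of bounded pathwidth \cite{LS} have the second property, but their bound is at least exponential in the width, and they do not address the first.

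\begin{table}[ht]
\centering\small
\begin{tabular}{llll}
\hline
\textbf{Reference}&\textbf{Demand}&\textbf{Visits or links}&\textbf{Guarantee}\\\hline
\cite{AMS}&Known&Known&Optimal loss, one station\\
\cite{ABBS}&Adversarial&Unknown&Bounded backlog\\
\cite{ABS}&Adversarial&Unknown&Nearly optimal, larger buffers\\
\cite{EM,KLQS}&Adversarial&Known&Polylogarithmic ratio\\
This paper&Adversarial&Known&No extra loss, logarithmic enlargement\\\hline
\end{tabular}
\caption{Information and guarantees in the closest works.}\label{tab:lit}
\end{table}

Section \ref{sec:def} defines the problem. Section \ref{sec:one} solves it for one station, Section \ref{sec:many} presents the general policy, and Section \ref{sec:low} gives the lower bounds.

\section{Notation and problem definition}\label{sec:def}

A \emph{unit} is a station or a vehicle. Unit $u$ has an integer capacity $c_u\ge1$ and an integer initial stock $s_u^{(0)}\in[0,c_u]$. We put $\kappa=\sum_uc_u/\min_uc_u$. The horizon consists of the epochs $h=1,\dots,m$. The \emph{schedule} lists $w\ge1$ visits, each consisting of a vehicle, a station and an epoch. A unit takes part in at most one visit per epoch. The \emph{groups} of an epoch are the vehicle--station pairs of its visits, together with each remaining unit on its own.

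The integer $d_u^{(h)}$ is the \emph{net flow}, returns minus rentals, of station $u$ at epoch $h$. It is zero for vehicles. As in \cite{AMS}, it does not depend on which earlier requests were served. For a vector $a$ and a group $g$ we write $a(g)=\sum_{u\in g}a_u$.

A \emph{plan} specifies integer stocks $s_u^{(h)}\in[0,c_u]$ for $h\ge1$. Its loss is
\[
L=\sum_{h=1}^m\ \sum_{g\text{ group of }h}\bigl|s^{(h-1)}(g)+d^{(h)}(g)-s^{(h)}(g)\bigr|,
\]
and $L^*(d)$ is the minimum loss of a plan. This definition allows a plan to incur a loss voluntarily. We call a plan \emph{regular} if it never does so, that is, if $s^{(h)}(g)$ is always the point of $[0,c(g)]$ closest to $s^{(h-1)}(g)+d^{(h)}(g)$.

\begin{proposition}[Regular plans]\label{p:reg}
A plan that is revealed epoch by epoch can be converted, epoch by epoch, into a regular plan with no greater loss.
\end{proposition}

The problem of \cite{AMS} has one station and one visit per vehicle. Its vectors of interventions give plans with the same loss, and every regular plan arises in this way. Hence its optimal value is $L^*(d)$.

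A \emph{policy} operates a system with the same schedule, possibly larger capacities, and initial stocks of its own choice. It knows the schedule and the original capacities and stocks, and it chooses $s^{(h)}$ from $d^{(1)},\dots,d^{(h)}$ alone. It \emph{replaces the forecast} if, for every $d$, its loss is at most the optimal loss $L^*(d)$ of the original system. It has \emph{factor} $\lambda$ if its capacities are $\lambda c_u$.

The first step is to decide which requests to give up. Order the groups of all epochs chronologically, breaking ties arbitrarily. For each group $g$ in turn, at epoch $h$, consider the plans whose stock change at every earlier group equals the value already accepted there. Among the values of $s^{(h)}(g)-s^{(h-1)}(g)$ in these plans, \emph{accept} one closest to $d^{(h)}(g)$, and call it $\tilde d^{(h)}(g)$. This is a minimum cost flow computation that uses no future request.

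\begin{proposition}[Greedy acceptance]\label{p:acc}
The net flow $\tilde d$ admits a plan with no loss in the original system, and $\sum_{h,g}|d^{(h)}(g)-\tilde d^{(h)}(g)|=L^*(d)$.
\end{proposition}

This is a network counterpart of Proposition 11 in \cite{AMS}, by which optimal interventions are also optimal on shorter horizons. It shows that the forecast is not needed to select the requests. It is needed to position the bikes, because the plan that serves $\tilde d$ is known only in hindsight.

All proofs, and a table of notation, are in Appendix \ref{app}.

\section{One station}\label{sec:one}

Consider the problem of \cite{AMS}. The station has capacity $C$. Vehicle $i$ has load $q_i$ and capacity $Q_i$, and adds $x_i\in[q_i-Q_i,q_i]$ bikes to the station. The \emph{virtual stock} of an epoch is the previous stock plus the net flow and the intervention, if any. The new stock is the closest feasible value, and the difference is lost.

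\begin{theorem}\label{t:one}
Give the station $2C$ stands and $C$ initial bikes, and let every vehicle bring the virtual stock as close to $C$ as it can. This policy replaces the forecast. On the other hand, for every $w$ there is an instance in which every policy with at most $2C-1$ stands loses at least $w$ requests on some $d$ with $L^*(d)=0$.
\end{theorem}

Observe that this policy does not even use the schedule.

\section{Several stations}\label{sec:many}

\subsection{The visit network}

A unit without visits involves no decision, so we disregard such units. We define a directed network $G$ with a node for each visit, a node for each \emph{idle period} of each unit, and a sink. The idle periods of a unit are the possibly empty periods before, between and after its visits. Each unit $u$ contributes a path through its idle periods and visits in chronological order, ending at the sink. The arcs $e$ of this path have capacity $c_e=c_u$. There are $N\le5w$ nodes besides the sink.

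We order the visits chronologically and place each idle period just before the visit that ends it. The final idle periods come next, and the sink is last. All arcs go forward in this order.

A \emph{flow} is a real vector $y$ on the arcs, with entries of either sign, and $\partial y(v)$ is its outflow minus its inflow at $v$. A plan with no loss gives a flow with $0\le y\le c$, whose entries are the stocks carried along the arcs. Then $\partial y(v)$ is the total net flow received during $v$, plus the initial stock if $v$ is the first idle period of a unit. At the time of a visit, these values are known for that visit and for all earlier nodes.

\subsection{Causal routings}

A \emph{causal routing} assigns to each node $v$ a unit flow $P_v$ from $v$ to the sink that vanishes on every arc whose tail precedes $v$. At the sink, $P_v=0$. The flow $P_v$ describes how present and future stocks respond to one more bike at $v$. The \emph{load} of an arc $f$ is
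\[
\sum_{e=(v,v')}c_e\,|P_v(f)-P_{v'}(f)|,
\]
and the \emph{congestion} is the largest ratio of load to capacity. A causal routing of minimum congestion is the solution of a linear program of polynomial size.

\begin{proposition}[From routings to policies]\label{p:round}
A causal routing of congestion $\rho$ yields a policy with factor at most $3\rho+5$ that has no loss whenever $L^*(d)=0$.
\end{proposition}

The policy uses the flow $\sum_v\partial y(v)P_v$, rounds it to whole bikes, and routes the rounding errors as if they were further requests.

To bound the congestion, give the arcs positive integer lengths $\ell$ and put
\[
\|y\|=\sum_e\ell_e|y(e)|,\qquad \vol=\sum_ec_e\ell_e,\qquad \cost(P)=\sum_{e=(v,v')}c_e\|P_v-P_{v'}\|.
\]

\begin{proposition}[Duality]\label{p:dual}
If for every $\ell$ some causal routing has cost at most $\rho\vol$, then some causal routing has congestion at most $\rho$.
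\end{proposition}

\begin{proposition}[Arbitrary capacities]\label{p:w}
For every $\ell$ some causal routing has cost at most $26(1+\ln N)\vol$.
\end{proposition}

\begin{proposition}[Arbitrary horizon]\label{p:kappa}
For every $\ell$ some causal routing has cost $O(\log\kappa)\vol$.
\end{proposition}

In both constructions $P_v$ passes through random anchors, one for each distance scale, that nearby nodes are likely to share. In Proposition \ref{p:w} the anchors are nodes. They must be replaced as time passes, which has a cost at every scale, and the number of scales grows with the horizon. In Proposition \ref{p:kappa}, units that keep meeting each other use one of their number as an anchor. This anchor travels with them, so a scale is paid for only when it brings a significant amount of new capacity within reach.

\subsection{The algorithm}

Algorithm \ref{alg} computes the routing once, from the schedule, and then combines Propositions \ref{p:reg}--\ref{p:round} at each epoch.

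\begin{algorithm}[ht]
\caption{\texttt{Forecast-Free}}\label{alg}
\DontPrintSemicolon
compute a causal routing of minimum congestion in $G$\;
\For{$h=1,\dots,m$}{
observe $d^{(h)}$ and compute the accepted net flow $\tilde d^{(h)}$\;
pass $\tilde d^{(h)}$ to the policy of Proposition \ref{p:round}, obtaining target stocks\;
implement the regular plan that follows the targets (Proposition \ref{p:reg})\;
}
\end{algorithm}

\begin{theorem}\label{t:main}
For every instance, \texttt{Forecast-Free} runs in polynomial time and replaces the forecast with factor $O(\log\min\{w+1,\kappa\})$.
\end{theorem}

For $n$ units whose capacities are within a factor polynomial in $n$ of each other, the factor is $O(\log n)$ for every schedule.

\section{Lower bounds}\label{sec:low}

The logarithm cannot be avoided. The adversary concentrates on the fuller half of a shrinking set of stations, much as in the cup game of Dietz and Sleator \cite{DS}.

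\begin{theorem}\label{t:log}
Let $\lambda\ge1$ be an integer and let $n\ge\lambda2^{\lambda+3}$ be a power of two. There is an instance with $n$ stations and one vehicle, all of capacity $2$, and at most $n\log_2n$ visits, in which every policy with factor $\lambda$ has positive loss on some $d$ with $L^*(d)=0$.
\end{theorem}

Here $\kappa=n+1$, so Theorem \ref{t:main} is tight in both parameters. Repeating the schedule makes the loss unbounded while $L^*(d)$ stays zero.

We say that the route is \emph{unannounced} if the policy learns the next stop only after completing the present one.

\begin{theorem}\label{t:lin}
Consider $n\ge3$ stations of capacity $2$ and stock $1$, and one empty vehicle of capacity $1$ with an unannounced route. Every policy with vehicle capacity at most $n-2$ and any fixed station capacities has unbounded loss on routes and net flows with $L^*(d)=0$.
\end{theorem}

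\section{Conclusions}

With a fixed schedule, a perfect forecast is worth a factor of two in the capacity of a single station, and a logarithmic factor in a network. Announcing the routes is what lowers the factor to a logarithm. These are worst-case statements, the enlarged system also holds more bikes, and the constants in the network bound are large. For a given schedule, the linear program provides a factor specific to that schedule.

We leave open whether $\log\kappa$ can be replaced by the logarithm of the number of units when the capacities are very unequal. It would also be useful to know how many stands are needed when the schedule is known but the vehicles cannot be enlarged.

\appendix
\section{Proofs}\label{app}

\subsection{Plans and the one-station problem}

\begin{proof}[Proof of Proposition \ref{p:reg}]
Let $y$ be the given plan. For a group $g$ at epoch $h$, put $\hat s=s^{(h-1)}(g)+d^{(h)}(g)$, and let $s^{(h)}(g)$ be the closest point of $[0,c(g)]$. Reach this total from $y^{(h)}$ by only adding or only removing bikes. Since $y^{(h)}(g)\in[0,c(g)]$,
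\[
|\hat s-s^{(h)}(g)|+\sum_{u\in g}|s_u^{(h)}-y_u^{(h)}|=|\hat s-y^{(h)}(g)|.
\]
The right side is at most $\sum_{u\in g}|s_u^{(h-1)}-y_u^{(h-1)}|$ plus the loss of $y$ at $g$. Sum over groups and epochs, using $s^{(0)}=y^{(0)}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:acc}]
By construction, some plan $y$ has all its stock changes equal to $\tilde d$. We show that it is optimal. Choose an optimal plan $y^*$ that agrees with $\tilde d$ on as long an initial sequence of groups as possible. Subject to this, let its change $\delta$ at the first disagreeing group $g$ be as close to $\tilde d(g)$ as possible. Suppose $\delta<\tilde d(g)$; the other case is symmetric. The value $\delta$ was available when $\tilde d(g)$ was accepted, so $d(g)>\delta$.

Regard the stocks as flows on the network whose nodes are the groups and a sink. The integer flow $y-y^*$ has net outflow zero at the groups before $g$ and positive at $g$. By flow decomposition it contains a unit path, with the same signs, from $g$ to a later group or to the sink. Adding this path to $y^*$ gives a plan, since every stock stays between its values in $y^*$ and $y$. The loss falls by one at $g$ and rises by at most one elsewhere. This contradicts the choice of $y^*$.
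\end{proof}

\begin{proof}[Proof of Theorem \ref{t:one}]
Compare the policy with any interventions in the original station. At a given epoch, let $s,\hat s,s'$ be the previous, virtual and new stock of the policy, and let $y,\hat y,y'$ be those of the original station. The interval $[y',y'+C]$ lies in $[0,2C]$, so
\[
|\hat s-s'|+\dist(s',[y',y'+C])=\dist(\hat s,[y',y'+C]).
\]
We claim that the right side is at most $|\hat y-y'|+\dist(s,[y,y+C])$. The interval contains $C$, which settles the case $\hat s=C$. If $\hat s<C$, the policy made the largest feasible intervention, so $\hat y-\hat s\le y-s$. The right side is then $(y'-\hat s)^+\le|\hat y-y'|+(y-s)^+$. If $\hat s>C$, the policy made the smallest feasible intervention, and the right side is $(\hat s-y'-C)^+\le|\hat y-y'|+(s-y-C)^+$. The distance is initially zero, so summing over the epochs proves the first statement.

For the second, let vehicles of load $C$ and capacity $2C$ visit at the odd epochs, where the net flow is zero. After a visit the policy has fewer than $C$ bikes or fewer than $C$ free stands. Let the next net flow be $-C$ or $C$, respectively. The policy loses a request, whereas an informed operator fills or empties the station and loses none.
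\end{proof}

\subsection{The general problem}

\begin{proof}[Proof of Proposition \ref{p:round}]
Let $y$ be the flow of a plan with no loss. The policy observes $\partial y$, but not $y$. We choose a flow $\eta$, with entries in $[-1/2,1/2]$ that sum to zero on the arcs leaving each node, and put
\[
z=\eta+\sum_v\partial(y-\eta)(v)P_v=\eta+\sum_{e=(v,v')}(y-\eta)(e)\,(P_v-P_{v'}).
\]
For every such $\eta$ we have $\partial z=\partial y$ and $|z(f)|\le\frac12+\frac32\rho c_f$.

Choose $\eta$ node by node. By causality, the values of $z-\eta$ on the arcs leaving $v$ depend only on $\partial y$ at the nodes up to $v$ and on the values of $\eta$ already chosen. They sum to $\partial y(v)$ plus the inflow of $z$ at $v$, which is an integer by induction. At most two arcs leave $v$, so we can choose $\eta$ on them to make $z$ integral.

Let $\theta=\lceil3(\rho+1)/2\rceil$. Start unit $u$ with $s_u^{(0)}+\theta c_u$ bikes. After a visit, set its stock to $z(f)+\theta c_u$, where $f$ is its outgoing arc. During idle periods, follow the net flow. Since $\partial z=\partial y$, nothing is lost. During an idle period the stock has the same increments as in the original plan, so it is within $c_u$ of its value at the end of the period. Hence it always lies in $[0,2\theta c_u]$, and $2\theta\le3\rho+5$.
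\end{proof}

\begin{proof}[Proof of Proposition \ref{p:dual}]
The vectors that dominate the load vector of some causal routing form a nonempty, upward closed polyhedron in the nonnegative orthant. If it does not contain $\rho c$, there are $\ell\ge0$ and $\varepsilon>0$ such that $\cost(P)\ge\rho\vol+\varepsilon$ for all $P$. Increase $\ell$ slightly to a positive rational vector and scale it to integers. Then $\cost(P)>\rho\vol$ for all $P$, a contradiction.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:w}]
Let $B(v,r)$ be the set of nodes reachable from $v$ by a directed path of length at most $r$. Rank the sink first and the other nodes uniformly at random, and let $a(v,r)$ be the first node of $B(v,r)$. Put $\Lambda=1+\ln N$. Let $F(v,r)=\Lambda$ if $B(v,r)$ contains the sink, and $F(v,r)=\ln|B(v,r)|$ otherwise. The first nodes of two nested balls differ with probability at most the difference of their values of $F$.

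For an arc $e=(v,v')$, both $B(v,r)$ and $B(v',r)$ lie in $B(v,r+\ell_e)$. Therefore
\[
\pi_e(r):=\Pr[a(v,r)\ne a(v',r)]\le2F(v,r+\ell_e)-F(v,r)-F(v',r).
\]
With $\Phi(v)=\int_0^\infty(\Lambda-F(v,r))\,dr$, this gives $\int_0^\infty\pi_e\le\Phi(v')-\Phi(v)+2\Lambda\ell_e$. The function $\Phi$ is finite, nonnegative, and zero at the sink. Summing along the path of each unit, we obtain
\begin{equation}\label{e:cut}
\sum_ec_e\int_0^\infty\pi_e(r)\,dr\le2\Lambda\vol.
\end{equation}

Let $r_k=2^{k+\theta}$ for $k\in\mathbb Z$, with $\theta$ uniform in $[0,1)$. For distinct nodes $a,a'$, let $x$ be the latest node in the order of $G$, if any, with $a\in B(x,r_k)$ and $a'\in B(x,r_{k+1})$. The $k$-link from $a$ to $a'$ goes backward along a fixed shortest path from $a$ to $x$, and then forward along one to $a'$. Its length is at most $3r_k$. The link is zero if $a=a'$.

Let $P_v$ be the sum over $k$ of the $k$-links from $a(v,r_k)$ to $a(v,r_{k+1})$. Finitely many are nonzero, and they lead from $v$ to the sink. The routing is causal because $v$ is a candidate for $x$ in each of its links. A disagreement between $a(v,r_k)$ and $a(v',r_k)$ affects only the links $k-1$ and $k$, so it contributes at most $9r_k$ to $\|P_v-P_{v'}\|$. Averaging over $\theta$ gives $\E\|P_v-P_{v'}\|\le\frac9{\ln2}\int_0^\infty\pi_e$. Now use \eqref{e:cut} and $18/\ln2<26$.
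\end{proof}

\begin{proof}[Proof of Proposition \ref{p:kappa}]
We proceed in six steps.

\medskip\noindent\textbf{Step 1: walkers.}
Scale the capacities so that the smallest is $1$. Give unit $u$ a set of $\lceil c_u\rceil$ \emph{walkers}, so that there are $W\le2\kappa$ in all. We rebuild $G$ backward from the sink, where all walkers start, by two kinds of operation.
\begin{itemize}
\item A \emph{move} attaches a pendant edge of length $1$ to the position of one walker, and takes that walker to its new end.
\item A \emph{gathering} joins a new point by edges of length $0$ to the positions of some walkers, and takes them to that point.
\end{itemize}
Treat the nodes $v$ in decreasing order. For each arc $e$ leaving $v$, every walker of the unit of $e$ makes $\ell_e$ moves. These walkers then gather at a point representing $v$. There are $\tau\le2\vol$ moves. Each walker moves at least once, and gathers no more often than it moves. Call a random quantity \emph{cheap} if its expectation is $O(\tau\log W)$.

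After every operation we shall give each walker a unit flow from its position to the sink, in the graph built so far. Walkers at the same point will have the same flow. Just after the gathering at $v$, the graph consists of subdivided parallel copies of the arcs with tail at least $v$. Adding up the copies turns the flow of the gathered walkers into a causal $P_v$, and does not increase norms. Along an arc $e=(v,v')$, the flows of at least $c_e$ walkers change from $P_{v'}$ to $P_v$. It is therefore enough to show that the sum of the norms of all changes of all walkers' flows is cheap.

\medskip\noindent\textbf{Step 2: densities.}
Let $D$ be the undirected distance in the current graph. The distance between two fixed points never increases. Put $r_k=2^k$, let $b_j(r)$ be the number of walkers within distance $r$ of walker $j$, and define
\[
Z_{j,k}=\sum_i\frac{r_k}{\max\{r_k,D(i,j)\}}\in[1,W].
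\]
The definition and the triangle inequality give
\begin{equation}\label{e:Z}
b_j(tr_k)\le tZ_{j,k}\quad(t\ge1),\qquad Z_{i,k}\le Z_{j,k+1}\le2Z_{j,k}\quad\text{if }D(i,j)\le r_k.
\end{equation}
Sorting the walkers by distance from $j$ gives
\begin{equation}\label{e:harm}
\sum_{i\ne j}1/b_j(D(i,j))\le\ln W.
\end{equation}
Also $Z_{j,k}-b_j(r_k)\le2(Z_{j,k}-Z_{j,k-1})$, so $1-b_j(r_k)/Z_{j,k}\le2\ln(Z_{j,k}/Z_{j,k-1})$. Put $\gamma_{j,k}=1-b_j(r_k/4)/Z_{j,k+1}$. Then
\begin{equation}\label{e:gamma}
\sum_k\gamma_{j,k}\le\sum_k\Bigl(2\ln\frac{Z_{j,k-2}}{Z_{j,k-3}}+\ln\frac{Z_{j,k+1}}{Z_{j,k-2}}\Bigr)\le5\ln W.
\end{equation}

The \emph{levels} are $k=0,\dots,K$, where $r_K\ge4\tau$. We claim that
\begin{equation}\label{e:var}
\sum_{\text{operations}}\ \sum_{j,k}r_k\,|\Delta\ln Z_{j,k}|\le16\tau\ln W.
\end{equation}
Suppose that a move of $j$ raises $D(i,j)$ from $t$ to $t+1$. The corresponding term of $Z_{i,k}$ and of $Z_{j,k}$ changes only if $r_k\le t$, and then it falls by $r_k/(t(t+1))$. After the move, both densities are at least $r_kb_j(t+1)/(2(t+1))$. So this term contributes at most $2/(t\,b_j(t+1))$ to the decrease of each logarithm. Since $\sum_{r_k\le t}r_k\le2t$, inequality \eqref{e:harm} bounds the weighted decrease in a move by $8\ln W$. Gatherings only increase the densities, and all densities start at their maximum $W$. Total increases are thus at most total decreases, which proves \eqref{e:var}.

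\medskip\noindent\textbf{Step 3: pivots.}
Draw independent exponential variables $\xi_j$ of mean one, and draw $\alpha$ uniformly in $[1/4,1/2]$. Walker $a$ is a \emph{$k$-pivot} if
\[
\xi_a\le\xi_j\max\{1,D(a,j)/r_k\}\quad\text{for all }j.
\]
This has probability $1/Z_{a,k}$. A $k$-pivot is a pivot at all lower levels, and two $k$-pivots are more than $r_k$ apart. At level $k$, walker $j$ is \emph{attached} to the $k$-pivot within distance $\alpha r_k$ of it, if there is one, and is \emph{free} otherwise. Initially, and always at level $K$, everyone is attached to the walker $a^*$ with the least $\xi$. By \eqref{e:Z},
\begin{equation}\label{e:free}
\Pr[j\text{ is free at level }k]\le\gamma_{j,k},\qquad
\Pr[j\text{ is attached at level }k-1]\le\frac{4b_j(r_k)}{Z_{j,k}}.
\end{equation}

A \emph{release} occurs when $j$ ceases to be attached to a given pivot $a$ at level $k$. Its \emph{price}, evaluated after the operation, is
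\[
r_k\Bigl(1+\ln\frac{3Z_{j,k}}{b_j(3r_k)}\Bigr)\ge r_k.
\]
We claim that the total price of the releases is cheap. Let $Z=Z_{a,k}$ and $b=b_a(r_k)\le Z$ before the operation. In both cases below, a released walker has $b_j(3r_k)\ge b$ after the operation.

In a gathering, a release requires $a$ to stop being a pivot. If $Z'$ is its new density, this has probability $1/Z-1/Z'$. At most $b$ walkers are released, each at price at most
\[
r_k(1+\ln(6Z'/b))\le r_k\bigl(6Z/b+\ln(Z'/Z)\bigr).
\]
Their expected total price is at most $7r_k\ln(Z'/Z)$, and \eqref{e:var} applies.

In a move, every pivot remains a pivot. A release requires the mover to be $j$ or $a$, and $\alpha r_k\in[t,t+1)$, where $t=D(j,a)$ before the move. This has probability at most $4/r_k$. It is possible only if $2t\le r_k<4(t+1)$, hence for at most two levels. Independently, $a$ is a pivot with probability $1/Z$, and the price is at most $6r_kZ/b$. So the expected price is at most $24/b$. Since $r_k\ge2t$, we have $b\ge\max\{b_a(t),b_j(t)\}$. Applying \eqref{e:harm} to the mover gives $O(\log W)$ per move, and the claim follows.

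\medskip\noindent\textbf{Step 4: weights.}
Free walkers will choose their anchors among weighted points, which we now define. Give each walker a counter of its moves, started at an independent uniform residue modulo $r_K$. Its $k$-clock \emph{rings} when the counter reaches a multiple of $r_k$. This has probability $1/r_k$ at a given move.

The $k$-\emph{leader} of $j$ is the pivot to which it is attached, or $j$ itself if it is free. After an operation, $j$ performs a \emph{$k$-refresh} if its attachment at level $k$ has changed, or if the $k$-clock of its leader has rung. The refreshes of the walkers that remain attached to a ringing pivot form one \emph{collective} refresh. All other refreshes are \emph{individual}. Changes of attachment number at most twice the releases. Step 3, \eqref{e:gamma} and \eqref{e:free} therefore show that
\begin{equation}\label{e:ind}
\sum_kr_k\cdot(\text{number of individual $k$-refreshes})\ \text{ is cheap.}
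\end{equation}

Each walker holds probability measures $\nu_{j,-1},\dots,\nu_{j,K}$ on points, initially concentrated at the sink. A $k$-refresh replaces $\nu_{j,k}$ by $(\nu_{j,k}+\nu_{j,k-1})/2$, and then replaces $\nu_{j,k-1}$ by the unit mass at the position of $j$. The refreshes of an operation are performed level by level.

The measure $\nu_{j,k}$ is always supported within $8r_k$ of $j$. Indeed, strictly between two $k$-refreshes the leader stays within $r_k/2$ of $j$ and makes fewer than $r_k$ moves. So all positions of $j$ since its last $k$-refresh are within $2r_k$ of its present one, including at the moment of the next refresh. The support bound follows by induction from $8r_{k-1}+2r_{k+1}=8r_k$. It is trivial for $k=K$.

Define
\[
\omega_k=\sum_j\sum_{l=k}^K2^{k-l}\nu_{j,l}.
\]
An $l$-refresh of $j$ affects $\omega_k$ only if $k\le l$. In that case it removes total weight at most $1$, all within $8r_l$ of $j$, and every point keeps at least a quarter of the contribution of $j$.

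If the refresh is individual, we leave the removed weight in place as pieces of level-$k$ \emph{debris}, each of weight at most $1$. Let $\mu_k$ be $\omega_k$ plus this debris, so that individual refreshes never decrease $\mu_k$. Let $M_{j,k}(\beta)$ be the $\mu_k$-weight within distance $\beta r_k$ of $j$. With $\beta$ uniform in $[12,13]$, put
\[
F_{j,k}=\E_\beta\ln M_{j,k}(\beta),\qquad
U_k(x)=\sum_j\E_\beta\frac{\mathbf 1[D(j,x)\le\beta r_k]}{M_{j,k}(\beta)}.
\]
After the refreshes of an operation, repeatedly delete a piece of level-$k$ debris at a point $x$ with $U_k(x)\le1$, until there is none. The weight $M_{j,k}(\beta)$ remains at least $1$, because of $\nu_{j,k}$. Deleting a piece of weight $\delta$ thus lowers $\sum_jF_{j,k}$ by at most $2\delta U_k(x)\le2\delta$.

When the deletions end, the debris within $13r_k$ of $j$ weighs at most $b_j(26r_k)$. To see this, multiply each piece by $U_k(x)>1$ and sum. Only walkers within $26r_k$ of $j$ contribute, and each contributes at most $1$. Moreover, $\nu_{i,l}$ with $l\ge k$ reaches this ball only if $D(i,j)\le21r_l$, so the $\omega_k$-weight of the ball is at most $42Z_{j,k}$. Using \eqref{e:Z} and $\omega_k=\sum_i\nu_{i,k}+\omega_{k+1}/2$, we obtain, at the end of every operation,
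\begin{gather}
b_j(3r_k)\le M_{j,k}(11)\le M_{j,k}(13)\le68Z_{j,k},\label{e:M}\\
M_{j,k}(13)\le2b_j(26r_k)+M_{j,k+1}(11)\le3\,\frac{b_j(26r_k)}{b_j(r_k)}\,M_{j,k+1}(11)\quad(k<K).\label{e:mono}
\end{gather}

\medskip\noindent\textbf{Step 5: anchors.}
The \emph{$k$-anchor} of an attached walker is its pivot. For free walkers we use consistent weighted sampling \cite{MMT}. Draw $\beta$, and draw for each point $x$ a Poisson process of pairs $(y,t)\in\mathbb R_+^2$ with unit intensity, independently of everything above. The $k$-anchor of a free walker $j$ is the point $x$ within $\beta r_k$ of $j$ that has the pair of least $t$ subject to $y\le\mu_k(x)$. For two nested measures of total weights $M\le M'$, the samples differ with probability at most $1-M/M'\le\ln(M'/M)$. The $(-1)$-anchor of a walker is its position.

Anchors depend only on the position of the walker, and the $k$-anchor is within $13r_k$ of it. We claim that
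\begin{equation}\label{e:anch}
\sum_{k\ge-1}r_k\cdot(\text{number of changes of $k$-anchors})\ \text{ is cheap.}
\end{equation}
This is clear for $k=-1$, and Step 3 covers changes of attachment. It remains to consider a maximal period during which $j$ is free at level $k$.

Split each operation into the change of distances, the refreshes and the deletions. Split each collective refresh into its removal of weight and its addition of weight. Each of these steps changes the measure in the ball of $j$ monotonically, in the same direction for all $\beta$. Conditionally on $\xi$, $\alpha$ and the counters, the expected number of anchor changes in the period is therefore at most the total variation of $F_{j,k}$. This is its net increase plus twice the sum of its decreases.

The period starts with a release. By \eqref{e:M}, $r_k$ times the net increase is at most a constant times the price of that release, plus $r_k$ times the variation of $\ln Z_{j,k}$ in the period. These terms are cheap in total, by Step 3 and \eqref{e:var}. The decreases, weighted by $r_k$, have three sources.

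\smallskip\noindent\emph{(a) Deletions.} An individual $l$-refresh creates debris of weight at most $1$ at each level $k\le l$. Deleting it costs at most $\sum_{k\le l}2r_k\le4r_l$. The total is cheap by \eqref{e:ind}.

\smallskip\noindent\emph{(b) Collective refreshes.} A move of $a$ causes a collective $l$-refresh with probability at most $1/(r_lZ_{a,l})$, where all values are taken after the move. The refresh lowers $F_{j,k}$ by at most $\ln4$, and only if $k\le l$ and $D(j,a)\le22r_l$. Since $a$ is also a $k$-pivot, no walker within $r_k/4$ of $a$ is free at level $k$. By \eqref{e:Z}, the expected cost of the move is at most
\[
\ln4\sum_{k\le l}2^{k-l}\,\frac{b_a(22r_l)-b_a(r_k/4)}{Z_{a,l}}
\le22\ln4\sum_{k\le l}2^{k-l}\ln\frac{b_a(22r_l)}{b_a(r_k/4)}.
\]
For fixed $l-k$ the logarithms sum to at most $(l-k+7)\ln W$. So this cost is $O(\log W)$.

\smallskip\noindent\emph{(c) Moves of $j$.} Such a move adds $1$ to the distance from $j$ to every weighted point. It lowers $F_{j,k}$ by at most $r_k^{-1}\ln(M_{j,k}(13)/M_{j,k}(11))$, where all values are taken before the move. Let $p,\dots,p'$ be a maximal run of consecutive levels at which $j$ is free. By \eqref{e:M} and \eqref{e:mono},
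\[
\sum_{k=p}^{p'}\ln\frac{M_{j,k}(13)}{M_{j,k}(11)}
\le O(p'-p+1)+\ln\frac{Z_{j,p'}}{Z_{j,p}}+\sum_{k=p}^{p'}\ln\frac{b_j(26r_k)}{b_j(r_k)}+\ln\frac{Z_{j,p}}{b_j(r_p)}.
\]
Sum over the runs. The first terms have expectation $O(\log W)$ by \eqref{e:gamma} and \eqref{e:free}. The second and third telescope to $O(\log W)$. The last is at most $\ln W$ if $p=0$. For $p>0$, put $t=b_j(r_p)/Z_{j,p}$. By \eqref{e:free}, a run starts at $p$ with probability at most $4t$, and $t\ln(1/t)\le1-t\le\gamma_{j,p}$. So \eqref{e:gamma} bounds these terms too. This proves \eqref{e:anch}.

\medskip\noindent\textbf{Step 6: flows.}
For each $-1\le k<K$ and each ordered pair of distinct objects $A,A'$, which may be walkers or points, maintain a walk from $A$ to $A'$, called their \emph{$k$-link}. It starts as a shortest path when both objects exist. When an endpoint is a walker and changes position, extend the walk along the new edge. Whenever the walk is longer than $80r_k$ while $D(A,A')\le40r_k$, \emph{renew} it by replacing it with a shortest path. The link from an object to itself is zero.

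The flow of $j$ is the sum of the $k$-links from its $k$-anchor to its $(k+1)$-anchor, plus the track of $a^*$ back to the sink. It is a unit flow to the sink that depends only on the position of $j$. Consecutive anchors are within $39r_k$ of each other, so each $k$-link in use has length at most $80r_k$.

Extensions do not change this flow. An edge appended to the link arriving at a walker is also traversed, in the opposite direction, by the link or track leaving that walker. The flow therefore changes only when an anchor changes or a link in use is renewed, and then by $O(r_k)$ for each $k$-link involved.

By \eqref{e:anch}, the anchor changes are cheap. So is the first renewal in each period during which a walker uses a given link, because such a period starts with an anchor change, apart from the $W\le\tau$ initial $(-1)$-links. Each further renewal in the period follows more than $40r_k$ moves of the endpoints, and we charge it to those moves.

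A walker $a$ is the anchor of $j$ on an interval of levels, so it is an endpoint of at most two nonzero links of $j$. A move of $a$ is thus charged $O(1)$ for each walker that has $a$ as an anchor. If $j$ does, then $a$ is a pivot at the least level with $r_k\ge D(j,a)$, which has probability at most $1/b_a(D(j,a))$. By \eqref{e:harm}, the expected charge is $O(\log W)$. All changes of flow are thus cheap, as required in Step 1.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:main}]
Propositions \ref{p:dual}--\ref{p:kappa} bound the congestion, and Proposition \ref{p:round} bounds the factor. By Propositions \ref{p:acc} and \ref{p:round}, the target stocks form a plan with no loss for $\tilde d$. Its loss for $d$ is $\sum|d-\tilde d|=L^*(d)$. The implemented plan loses no more, by Proposition \ref{p:reg}. The computation consists of one linear program, one minimum cost flow problem per group, and the evaluation of $z$.
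\end{proof}

\subsection{Lower bounds}

\begin{proof}[Proof of Theorem \ref{t:log}]
All original stocks are $1$. The schedule has $\lambda+2\le\log_2n$ rounds. In round $i$ the stations are divided into consecutive blocks of size $n/2^{i-1}\ge4\lambda$. The vehicle treats the blocks one after another. It visits each station of a block once, alternating between the two halves of the block. The round ends with an epoch without visits.

Suppose that a policy with factor $\lambda$ has no loss whenever $L^*(d)=0$. Exchanging the roles of bikes and free stands if necessary, assume that its initial average station stock is at least $\lambda$. The adversary follows a block $A$, initially the set of all stations. The passage of the vehicle lowers the total stock of $A$ by at most $2\lambda$. At the end of the round, let $A'$ be the half of $A$ with the larger stock. The adversary returns one bike at each station of $A'$, rents one at each station of $A\setminus A'$, and continues with $A'$.

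An informed operator uses the round to take one bike from each station of $A'$ and leave one at each station of $A\setminus A'$. The visits alternate, so the vehicle load stays in $[0,2]$. All requests are served and all stocks return to $1$. Hence $L^*(d)=0$.

For the policy, the average stock of the followed block grows by at least $1-2\lambda/|A|$ per round. The terms $2\lambda/|A|$ sum to less than $1$. The final average exceeds $2\lambda+1$, whereas the capacity is $2\lambda$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:lin}]
By Proposition \ref{p:reg} we may assume that the policy is regular. Number the stations $1,\dots,n$. When the vehicle leaves station $p$ with load $q$, send it up to $p+1$ if $p+q\le n-1$, and down to $p-1$ otherwise. Since $0\le q\le n-2$, it stays among the stations. Each visit is followed by an epoch without visits. In that epoch, the station just visited receives one return if the next leg is upward, and one rental if the previous leg was upward. Carrying one bike on each upward leg serves all requests, so $L^*(d)=0$.

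Let $\Psi=\sum_ii\,s_i+pq$, where $p$ is the position of the vehicle. Interventions do not change $\Psi$, and each lost request alters it by at most $n$. A leg from $p$ to $p+1$, together with its two requests, contributes $q-1\le n-2-p$ to $\Psi$. A leg from $p+1$ to $p$ contributes $-q\le-(n-1-p)$. Legs between two given stations alternate in direction, so $t$ legs contribute at most $-t/2+O(n^2)$. As $\Psi$ is bounded, the loss tends to infinity with $t$.
\end{proof}

\subsection{Table of notation}

\begin{center}\small
\begin{tabular}{ll}
\hline
\textbf{Notation}&\textbf{Meaning}\\\hline
$c_u$, $\kappa$&Capacity of unit $u$; total capacity over smallest capacity.\\
$m$, $w$&Numbers of epochs and of visits.\\
$d$, $\tilde d$, $L^*(d)$&Net flow; accepted net flow; optimal loss with a perfect forecast.\\
$\lambda$&Factor by which the capacities are enlarged.\\
$G$, $P_v$, $\rho$&Visit network; causal routing; congestion.\\
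$W$, $\tau$&Numbers of walkers and of moves.\\
$b_j(r)$, $Z_{j,k}$&Number of walkers near $j$; density at level $k$.\\
$\mu_k$, $M_{j,k}$&Weight at level $k$; weight near $j$.\\\hline
\end{tabular}
\end{center}

\begin{thebibliography}{99}\small
\bibitem{AMS} E.~Angelelli, A.~Mor, M.G.~Speranza. The one-station bike repositioning problem. \emph{Discrete Applied Mathematics}; arXiv:2210.14002.
\bibitem{ABBS} B.~Awerbuch, P.~Berenbrink, A.~Brinkmann, C.~Scheideler. Simple routing strategies for adversarial systems. \emph{FOCS}, 2001.
\bibitem{ABS} B.~Awerbuch, A.~Brinkmann, C.~Scheideler. Anycasting in adversarial systems: routing and admission control. \emph{ICALP}, 2003.
\bibitem{CKR} G.~Calinescu, H.~Karloff, Y.~Rabani. Approximation algorithms for the 0-extension problem. \emph{SODA}, 2001.
\bibitem{DS} P.~Dietz, D.~Sleator. Two algorithms for maintaining order in a list. \emph{STOC}, 1987.
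\bibitem{EMPS} A.~Ene, G.~Miller, J.~Pachocki, A.~Sidford. Routing under balance. \emph{STOC}, 2016; arXiv:1603.09009.
\bibitem{EM} G.~Even, M.~Medina. Online packet-routing in grids with bounded buffers. arXiv:1407.4498.
\bibitem{FRT} J.~Fakcharoenphol, S.~Rao, K.~Talwar. A tight bound on approximating arbitrary metrics by tree metrics. \emph{Journal of Computer and System Sciences} 69, 2004.
\bibitem{FHS} D.~Freund, S.G.~Henderson, D.B.~Shmoys. Minimizing multimodular functions and allocating capacity in bike-sharing systems. arXiv:1611.09304.
\bibitem{GHRS} G.~Goranci, M.~Henzinger, H.~R\"acke, A.R.~Sricharan. Single electrical routing is an optimal oblivious routing. arXiv:2612.36280.
\bibitem{KLQS} A.~Kim, V.~Liaghat, J.~Qin, A.~Saberi. Online energy storage management: an algorithmic approach. \emph{APPROX/RANDOM}, 2016.
\bibitem{LS} J.R.~Lee, A.~Sidiropoulos. Pathwidth, trees, and random embeddings. \emph{Combinatorica} 33, 2013.
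\bibitem{MMT} M.~Manasse, F.~McSherry, K.~Talwar. Consistent weighted sampling. Microsoft Research technical report, 2010.
\bibitem{R} H.~R\"acke. Optimal hierarchical decompositions for congestion minimization in networks. \emph{STOC}, 2008.
\bibitem{RK} T.~Raviv, O.~Kolka. Optimal inventory management of a bike-sharing station. \emph{IIE Transactions} 45, 2013.
\bibitem{ST} D.~Sleator, R.~Tarjan. Amortized efficiency of list update and paging rules. \emph{Communications of the ACM} 28, 1985.
\end{thebibliography}

\end{document}
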